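\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\figurename}{Protocol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\SO}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\checks}{\stackrel{?}{=}}
\newcommand{\protocol}[2]{\centering\small
\begin{tabular}{|p{.42\textwidth}|p{.5\textwidth}|}\hline
The Prover sends & The Verifier\\\hline #1 & #2\\\hline\end{tabular}}

\title{Subquadratic non-interactive certificates\\ for the rank profiles of sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the rank profiles of a sparse matrix can be verified in subquadratic time with neither interaction nor cryptographic assumptions, over any field. For an $n\times n$ matrix with $\SO(n)$ nonzero entries, one message of $\SO(n^{5/3})$ field elements lets a Monte Carlo Verifier check the whole rank profile matrix in $n^{5/3+o(1)}$ field operations. The previous non-interactive certificates were quadratic in the worst case. For the row or column rank profile and for triangular equivalence, the exponent drops to $1.61$. These bounds come from a trade-off valid for all matrices: with $\SO(K^2)$ matrix-vector products, the communication for the rank profile matrix is $\SO(n^2/K)$. As an application, the persistence barcode of any filtration with $n$ simplices has a non-interactive certificate that is verified in $n^{5/3+o(1)}$ field operations.
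\end{abstract}

\section{Introduction}

We consider verifiable computation with a single message. A \emph{Prover} sends a result together with some additional data. A \emph{Verifier} then draws random values of his own, and accepts or rejects. Such a \emph{non-interactive certificate} can be published once and checked by anyone, at any later time. It is \emph{perfectly complete} if the message of an honest Prover is always accepted. It is \emph{sound} if every message announcing a false result is rejected with probability at least $1/2$, whatever the power of its author. Checking the same message $k$ times lowers the error to $2^{-k}$. Time is counted in field operations, and communication in field elements and indices.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\F$. Its \emph{column rank profile} (CRP) lists the columns that are not linear combinations of earlier ones, and similarly for its \emph{row rank profile} (RRP). Its \emph{rank profile matrix} (RPM) $\RPM{A}$ is the sub-permutation matrix whose leading submatrices have the same ranks as those of $A$~\cite{dps17}. An invertible matrix has \emph{generic rank profile} if none of its leading principal minors vanishes. We write $\mu(A)\ge m+n$ for a bound on the cost of a product $v\mapsto Av$, which is the Verifier's only access to $A$. We call $A$ \emph{sparse} when $\mu(A)=\SO(m+n)$.

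Dumas, Lucas and Pernet~\cite{dlp17} gave two kinds of certificates for these objects. The interactive ones are linear in communication and need a constant number of products by $A$. For the row and column rank profiles, a constant number of rounds suffices~\cite{dklp20}. The non-interactive ones transmit a PLUQ decomposition. Because of fill-in, they can have size $\Theta(r(m+n))$ even for a sparse matrix. The other non-interactive certificates listed in~\cite{dlp17} are also at least quadratic in $r$. Interaction can be removed by the Fiat-Shamir heuristic, but soundness then rests on a cryptographic assumption. Dumas and Kaltofen~\cite{dk14} left open the problem of doing without such assumptions. The closest unconditional result is the certificate of Dumas, Kaltofen and Thom\'e for the minimal polynomial and the determinant, of cost $O(n\sqrt{\mu(A)})$~\cite{dkt16}, see also~\cite[\S3.5]{dumas18}. A rank profile matrix, however, describes $n^2$ ranks at once.

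We prove that the quadratic cost can be avoided. For every $1\le K\le r$, Theorem~\ref{th:main} certifies $\RPM{A}$ with communication $\SO(r(m+n)/K)$ and $\SO(K^2)$ products by $A$. For a sparse $n\times n$ matrix the whole verification takes $n^{5/3+o(1)}$ operations. To our knowledge these are the first subquadratic non-interactive certificates for rank profiles. Tables~\ref{tab:old} and~\ref{tab:new} compare them with earlier ones.

The construction has three ingredients.
\begin{enumerate}
\item A short message lets the Verifier solve linear systems whose right-hand sides the Prover never sees. This uses the block Krylov inversion formula of Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{eggsv07}, and displacement generators~\cite{kkm79}.
\item One such message serves many leading submatrices, through their product. This is a matrix form of Montgomery's simultaneous inversion~\cite{mont87}. The wanted quantities then appear as the diagonal blocks of a matrix whose other blocks are of no interest.
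\item Many diagonal blocks are shown to vanish with few products and with much less communication than their size. Many wrong blocks are caught by sampling, and a few are caught by a checksum. This dichotomy is borrowed from the interactive proofs of Reingold, Rothblum and Rothblum~\cite{rrr16}. We verify the checksum with a windowed form of the Laurent polynomial of~\cite[\S6]{dklp20}, with a trade-off in the spirit of~\cite{aw09}.
\end{enumerate}

We do not reach the linear cost of the interactive certificates, and we do not claim that our exponents are optimal. The Prover also has more to do than one elimination: for the rank profile matrix of a sparse matrix her expected time is $\SO(n^{7/3}+n^\omega)$, where $\omega>2$ is an admissible exponent for matrix multiplication.

\begin{table}[htbp]\centering\small
\begin{tabular}{lllll}\toprule
 & Certificate & Interactive & Communication & Verifier time\\\midrule
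Det & \cite{dkt16} & No & $\SO(n^{3/2})$ & $\SO(n^{3/2})$\\
CRP/RRP, RPM & \cite[\S2]{dlp17} & No & $O(n^2)$ & $O(n^2)$\\
CRP/RRP, RPM & \cite[\S4]{dlp17}, \cite{dklp20} & Yes & $\SO(n)$ & $\SO(n)$\\\bottomrule
\end{tabular}
\caption{Earlier certificates, for a sparse $n\times n$ matrix of rank $\Theta(n)$}\label{tab:old}
\end{table}

\begin{table}[htbp]\centering\small
\begin{tabular}{lllll}\toprule
 & Certificate & Communication & Products by $A$ & Verifier time, $A$ sparse\\\midrule
Rank & \S\ref{sec:crp} & $\SO(n^2/K)$ & $\SO(K)$ & $\SO(n^{3/2})$\\
CRP/RRP & \S\ref{sec:crp} & $\SO(n^2/K)$ & $\SO(K^{3/2})$ & $n^{1.61+o(1)}$\\
$P,D$ in LDUP & \S\ref{sec:ldup} & $\SO(n^2/K)$ & $\SO(K^2)$ & $\SO(n^{5/3})$\\
RPM & \S\ref{sec:rpm} & $\SO(n^2/K)$ & $\SO(K^2)$ & $n^{5/3+o(1)}$\\\bottomrule
\end{tabular}
\caption{The new non-interactive certificates, with $K$ optimized in the last column}\label{tab:new}
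\end{table}

We write $A_{I,J}$ for a submatrix, $A_k$ for the leading $k\times k$ submatrix, and $E_I$ for the columns of index in $I$ of the identity matrix $\mathrm{Id}$. The notation $\SO$ hides powers of the logarithm of the dimensions. Random elements are drawn uniformly from a finite set $S\subset\F\setminus\{0\}$ with $|S|\ge 8N^2$, where $N=O(m+n)$ bounds the dimensions of all our matrices. If $\F$ is too small, we work in an extension of degree $O(\log N)$. This changes no rank and costs logarithmic factors only. We use the classical fact that Vandermonde matrices, their transposes and their inverses are applied to a vector in softly linear time~\cite{pan01}.

Lastly, $\MM(s,t)$ is the cost of multiplying an $s\times s$ by an $s\times t$ matrix, and
\[
\HH(n,K)=K\,\MM(\lceil n/K\rceil,\lceil\sqrt K\,\rceil).
\]
If $\MM(s,s^\alpha)=s^{2+o(1)}$, then
\begin{equation}\label{eq:H}
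\HH(n,K)=n^{2+o(1)}/K\qquad\text{for } K\le n^{2\alpha/(1+2\alpha)}.
\end{equation}
Over any field one can take $\alpha=0.294$~\cite{cop97}, which covers $K\le n^{1/3}$, and even $\alpha=0.321$~\cite{vxxz24}, which covers $K\le n^{0.39}$.

\section{Non-interactive certificate toolbox}

\subsection{Linear system solving}

Let $n=Ks$, and cut $n\times n$ matrices into blocks of size $s\times s$. Let $E=E_{\{1,\dots,s\}}$. Let $Z$ have the block $\delta_k\mathrm{Id}$ in position $(k+1,k)$ and the block $\gamma_k\mathrm{Id}$ in position $(k,k+1)$, for $1\le k<K$, and zeros elsewhere. With $M\in\F^{n\times n}$ we associate the square Krylov matrices
\[
X=\begin{bmatrix}E&(ZM)E&\cdots&(ZM)^{K-1}E\end{bmatrix},\qquad
Y=\begin{bmatrix}E^T\\ \vdots\\ E^T(MZ)^{K-1}\end{bmatrix}.
\]
The next lemma is a variant of the block projections of~\cite{eggsv07}, with a different preconditioner.

\begin{lemma}\label{lem:krylov}
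If $M$ is invertible with generic rank profile, then $\det X\det Y$ is a nonzero polynomial in the $\delta_k$ and $\gamma_k$, of degree less than $n^2$.
\end{lemma}

\begin{proof}
Each determinant has degree at most $n(K-1)/2$. Transposition exchanges the roles of $X$ and $Y$, so it is enough to show that $\det X\neq0$ when all the $\gamma_k$ are zero.

Let $X^{(k)}$ consist of the first $k$ block columns of $X$. Let $\Delta_k$ and $\Gamma_k$ be the determinants of the first $ks$ rows of $X^{(k)}$ and of $MX^{(k)}$. From $X^{(k+1)}=[\,E\ \ ZMX^{(k)}\,]$ we get
\[
\Delta_{k+1}=(\delta_1\cdots\delta_k)^s\,\Gamma_k .
\]
We show by induction that $\Delta_k$ remains nonzero after setting $\delta_j=0$ for all $j\ge k$. This holds for $\Delta_1=1$. After this substitution $X^{(k)}$ vanishes below its first $ks$ rows, so that $\Gamma_k$ becomes $\det(M_{ks})\Delta_k\neq0$. A fortiori, $\Gamma_k$ remains nonzero when only the $\delta_j$ with $j\ge k+1$ are set to zero, and then so does $\Delta_{k+1}$. Finally $\Delta_K=\det X$.
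\end{proof}

Let $Q$ be the block shift with identity blocks in positions $(k,k+1)$.

\begin{lemma}\label{lem:hankel}
If $M$, $X$ and $Y$ are invertible, there exist $\Phi\in\F^{n\times3s}$ and $\Psi\in\F^{3s\times n}$ such that
\begin{equation}\label{eq:inverse}
M^{-1}=X\Big(\sum_{i=0}^{K-1}Q^i\,\Phi\Psi\,Q^i\Big)Y .
\end{equation}
\end{lemma}

\begin{proof}
The invertible matrix $H=YMX$ has blocks $E^T(MZ)^{i+j}ME$, for $0\le i,j<K$, so it is block Hankel. Hence $Q^TH-HQ$ vanishes outside its first block row and column, and has rank at most $2s$. Multiplying by $H^{-1}$ on the left and by $H^{-1}Q$ on the right gives the same bound for $H^{-1}Q^TQ-QH^{-1}Q$. As $Q^TQ=\mathrm{Id}-EE^T$, the matrix $H^{-1}-QH^{-1}Q$ has rank at most $3s$. Write it $\Phi\Psi$. Since $Q^K=0$, the sum in~\eqref{eq:inverse} telescopes to $H^{-1}$.
\end{proof}

This gives Protocol~\ref{p:solve}. Its message does not depend on the right-hand sides.

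\begin{figure}[htbp]
\protocol{A permutation $\Pi$ such that $\Pi M$ has generic rank profile.\newline
Values $\delta,\gamma$ and matrices $\Phi,\Psi$ satisfying~\eqref{eq:inverse} for $\Pi M$.}
{Adds a random $v_0\in S^n$ to his vectors $v_1,\dots,v_t$.\newline
Gets $x_i$ by applying the right side of~\eqref{eq:inverse} to $\Pi v_i$.\newline
Checks $Mx_i\checks v_i$ for $0\le i\le t$.\newline
Returns $x_1,\dots,x_t$.}
\caption{Invertibility of $M$ and solution of $t$ systems}\label{p:solve}
\end{figure}

\begin{theorem}\label{th:solve}
Let $K$ divide $n$. Protocol~\ref{p:solve} is a sound and perfectly complete certificate that $M$ is invertible, and the vectors it returns always satisfy $Mx_i=v_i$. Its communication is $O(n^2/K)$. For $t\ge1$, the Verifier performs $O(tK)$ products by $M$ and $\SO(tKn+K\MM(n/K,t))$ other operations. The expected Prover time is $O(n\mu(M)+n^\omega)$.
\end{theorem}

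\begin{proof}
If $M$ is invertible, a valid message exists by Lemmas~\ref{lem:krylov} and~\ref{lem:hankel}. If $M$ is singular, $v_0$ lies in its image with probability at most $1/|S|$.

The message has $6ns+n+2K-2$ entries. Applying $Y$, or $X$ by Horner's rule, takes $K-1$ products by $M$ and by $Z$. The central sum maps a block vector $(y_j)_j$ first to $z_i=\sum_j\Psi_jy_{j+i}$, and then to $(\sum_i\Phi_{k+i}z_i)_k$, where $\Psi_j$ and $\Phi_k$ are the block columns of $\Psi$ and the block rows of $\Phi$. For $t+1$ vectors, each step is a product of polynomial matrices of degree less than $K$. Evaluation and interpolation perform it in $\SO(K\MM(s,t))$ operations.

The Prover forms $M$ and finds $\Pi$ by elimination. She draws $\delta,\gamma$ from $S$ until $H$ is invertible, which takes at most two trials on average. A trial needs fewer than $2n$ products by $M$. The rest is dense linear algebra in dimension $n$.
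\end{proof}

Our certificates are concatenations of tests, some of which obtain their matrix-vector products from Protocol~\ref{p:solve}. The statement that each test examines is fixed by the input and the message. If one of the matrices $M$ is singular, the Verifier rejects with probability at least $1/2$. Otherwise every product is exact unless he rejects. To prove soundness it thus suffices to exhibit one false statement submitted to a sound test, and no union bound is needed.

\subsection{Simultaneous inverses}

We will need the inverses of $g$ different matrices. Separate calls to Protocol~\ref{p:solve} would multiply both the communication and the number of products by $g$. With the next lemma, only the number of products grows.

\begin{lemma}\label{lem:product}
Let $N_1,\dots,N_g\in\F^{n\times n}$ have an invertible product $M=N_1\cdots N_g$. Let $B_j\in\F^{n\times w}$ and $C_j\in\F^{w\times n}$, with $gw=n$. Define the $n\times n$ matrix $T$ by its $w\times w$ blocks
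\[
T_{ij}=C_i\,(N_{i+1}\cdots N_g)\,M^{-1}\,(N_1\cdots N_{j-1})\,B_j .
\]
Then $T_{jj}=C_jN_j^{-1}B_j$. A product by $T$ takes one system solving with $M$, at most two products by each $N_j$, $B_j$ and $C_j$, and $O(gn)$ additions.
\end{lemma}

\begin{proof}
The first claim follows from $M^{-1}=N_g^{-1}\cdots N_1^{-1}$. Given $(v_j)_j$, compute $y=\sum_jN_1\cdots N_{j-1}B_jv_j$ by Horner's rule, then $x_g=M^{-1}y$, then $x_{i-1}=N_ix_i$ for $i=g,\dots,2$. The product is $(C_ix_i)_i$.
\end{proof}

The Prover gets $T$ explicitly by running this procedure on the $n$ unit vectors, with the $n$ systems solved together in $O(n^\omega)$ operations.

\subsection{Vanishing diagonal blocks}

Let $T$ consist of $h\times h$ blocks $T_{ij}\in\F^{\rho\times\beta}$, with $\rho\le\beta$ and $0\le i,j<h$. We want to certify that all the $T_{jj}$ are zero, the other blocks being arbitrary. Freivalds' test~\cite{frei79} handles one block with one product by $T$. We allow only $O(q)$ products, for an integer $q\ge1$, and we set $d=\lceil h/q\rceil$.

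Fix distinct $\theta_0,\dots,\theta_{h-1}\in S$. Let $(\eta_{j,a})$ be the inverse of their Vandermonde matrix, so that $\sum_{a=0}^{h-1}\eta_{j,a}\theta_i^a$ is $1$ if $i=j$ and $0$ otherwise. For $c\ge0$ and $0\le a<h$, put
\[
\widehat T_{c,a}=\sum_{i,j}\theta_i^{\,c}\,T_{ij}\,\eta_{j,a}.
\]
The sums along the diagonals of $\widehat T$ are Reed-Solomon syndromes of the diagonal blocks of $T$:
\begin{equation}\label{eq:syndrome}
\sum_{a=0}^{h-1}\widehat T_{a+\ell,a}=\sum_{j=0}^{h-1}\theta_j^{\,\ell}\,T_{jj}.
\end{equation}
We cover the diagonals $0\le\ell<d$ by at most $q$ windows. For $0\le p<\lceil h/d\rceil$, window $p$ has columns $\mathcal{C}_p=\{a<h: pd\le a<(p+1)d\}$ and rows $\mathcal{L}_p=\{c: pd\le c<(p+2)d\}$. Define the matrix Laurent polynomial
\[
\Lambda(x)=\sum_p\sum_{c\in\mathcal{L}_p}\sum_{a\in\mathcal{C}_p}\widehat T_{c,a}\,x^{c-a}=\sum_{-d<\ell<2d}\Lambda_\ell\,x^\ell .
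\]
If $a\in\mathcal{C}_p$ and $0\le\ell<d$, then $a+\ell\in\mathcal{L}_p$. So for $0\le\ell<d$ the coefficient $\Lambda_\ell$ is the syndrome~\eqref{eq:syndrome}. Moreover each window is evaluated by a single product by $T$. Indeed, for $\xi\in S$ and $z\in\F^\beta$,
\begin{equation}\label{eq:eval}
\Lambda(\xi)z=\sum_p\sum_i u_{p,i}\sum_jT_{ij}\,(v_{p,j}\,z),\qquad
u_{p,i}=\sum_{c\in\mathcal{L}_p}(\theta_i\xi)^c,\qquad
v_{p,j}=\sum_{a\in\mathcal{C}_p}\eta_{j,a}\,\xi^{-a}.
\end{equation}

\begin{figure}[htbp]
\protocol{If $h\le q$: nothing.\newline
If $h>q$: the coefficients $\Lambda_\ell$ for $-d<\ell<0$ and $d\le\ell<2d$.\newline
We call $\Lambda'$ the Laurent polynomial formed by the received coefficients only.}
{Draws $z\in S^\beta$ and $\xi\in S$.\newline
If $h\le q$, checks $T_{jj}z\checks0$ for all $j$. Otherwise:\newline
1. Checks $T_{jj}z\checks0$ for $q$ independent uniform $j$.\newline
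2. Checks $\Lambda'(\xi)z\checks\Lambda(\xi)z$, using~\eqref{eq:eval}.}
\caption{All diagonal blocks of $T$ are zero}\label{p:zero}
\end{figure}

\begin{theorem}\label{th:zero}
Protocol~\ref{p:zero} is sound and perfectly complete. Its communication is zero if $h\le q$, and at most $4h\rho\beta/q$ otherwise. The Verifier performs at most $2q$ products by $T$, on vectors all chosen in advance. His other work is $\SO(qh\beta)$ plus a term linear in the communication. Given $T$, the Prover time is $\SO(h^2\rho\beta)$.
\end{theorem}

\begin{proof}
The case $h\le q$ is Freivalds' test, so let $h>q$. If the Prover is honest, all syndromes vanish and $\Lambda'=\Lambda$.

Suppose that more than $d$ diagonal blocks are nonzero. Step~1 misses all of them with probability at most $(1-1/q)^q\le1/e$. The first one that it meets annihilates $z$ with probability at most $1/|S|$. The sum of these two bounds is less than $1/2$.

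Suppose now that between $1$ and $d$ diagonal blocks are nonzero. Any $d$ columns of $(\theta_j^\ell)_{0\le\ell<d}$ are independent, so $\Lambda_\ell\ne0$ for some $0\le\ell<d$. Hence $\Lambda'\neq\Lambda$, whatever was sent. Some entry of $x^d(\Lambda(x)-\Lambda'(x))z$ is then a nonzero polynomial in $(x,z)$, of total degree at most $3d$. By the Schwartz-Zippel lemma, Step~2 passes with probability at most $3d/|S|<1/2$.

The message has fewer than $2d\le4h/q$ blocks. Each step takes at most $q$ products by $T$. Each vector $u_p$ or $v_p$ is a product by a Vandermonde matrix or by its inverse, and costs $\SO(h)$. The Prover obtains $\widehat T$, for $c<3h$, by $O(h\rho\beta)$ such products.
\end{proof}

\subsection{Triangularity}

A triangle is a union of squares of dyadic sizes, and Protocol~\ref{p:zero} handles all the squares of one size together. In this subsection indices start at $0$. The parameter $\lambda$ serves for rank-sensitive bounds only; for $\lambda=1$ the hypothesis on the rows is empty.

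\begin{theorem}\label{th:tri}
Let $\lambda\le w\le n$ be powers of two, and $q\ge1$ an integer. Let $T\in\F^{n\times n}$ be known to vanish outside the rows whose index is a multiple of $\lambda$. There is a sound and perfectly complete certificate that all diagonal $w\times w$ blocks of $T$ are upper triangular, with communication at most
\[
\frac{2n\,\min(w,\,n/q)}{\lambda q}.
\]
The Verifier performs $O(q\log n)$ products by $T$, on vectors all chosen in advance. His other work is $\SO(qn)$ plus a term linear in the communication. Given $T$, the Prover time is $\SO(n^2/\lambda)$.
\end{theorem}

\begin{proof}
Let $\beta$ be a power of two with $\lambda\le\beta<w$. Let $T^{(\beta)}$ be the submatrix of $T$ formed by the rows that are multiples of $\lambda$ and whose binary digit of weight $\beta$ is $1$, and by the columns where this digit is $0$. It has $h=n/(2\beta)$ diagonal blocks of size $(\beta/\lambda)\times\beta$. They all lie strictly below the diagonal of $T$, inside its diagonal $w\times w$ blocks.

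Conversely, let $i>j$ lie in the same block of length $w$, with $\lambda\mid i$. Let $\beta$ be the weight of the highest digit where $i$ and $j$ differ. This digit is $1$ in $i$, so $\lambda\le\beta<w$, and $(i,j)$ lies in a diagonal block of $T^{(\beta)}$. The claim is therefore equivalent to the vanishing of the diagonal blocks of every $T^{(\beta)}$.

We apply Protocol~\ref{p:zero} to each of them. Size $\beta$ communicates at most $2n\beta/(\lambda q)$ elements, and nothing unless $\beta<n/(2q)$. Summing over the powers of two $\beta\le\min(w,n/q)/2$ gives the bound.
\end{proof}

In particular, $\SO(q)$ products and $O(n^2/q^2)$ communication certify that a black box is triangular.

\section{Subquadratic communication certificates}

We now certify the column or row rank profile, the diagonal of an LDUP decomposition, and the rank profile matrix. Invertible matrices are padded with an identity block so that their order is a power of two, and $K$ is rounded down to a power of two. This affects constant factors only. A zero matrix is recognized by one Freivalds test, so we assume $r\ge1$.

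\subsection{Column or row rank profile certificate}\label{sec:crp}

\begin{lemma}\label{lem:crp}
Let $G=A_{\cI,\cJ}$ be invertible, and let $T=E_{\cJ}G^{-1}A_{\cI,*}\in\F^{n\times n}$. Then $A$ has rank $|\cJ|$ if and only if $AT=A$. In that case, $\cJ$ is the column rank profile of $A$ if and only if $T$ is upper triangular.
\end{lemma}

\begin{proof}
The columns in $\cJ$ are independent. If $AT=A$, they span all the columns. Conversely, if $A=A_{*,\cJ}V$, then the rows in $\cI$ give $V=G^{-1}A_{\cI,*}$, so $AT=A$. Column $l$ of $T$ then holds the coordinates of column $l$ of $A$ on the basis $\cJ$. A basis is the column rank profile exactly when no column involves a basis column located to its right.
\end{proof}

Let $\lambda$ be the largest power of two not exceeding $n/r$. Once $\cJ$ is known, both parties insert zero columns in $A$, so that the indices in $\cJ$, counted from $0$, become multiples of $\lambda$. Fewer than $r\lambda\le n$ insertions suffice. More zero columns on the right bring the width to a power of two $n'<4n$.

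\begin{figure}[htbp]
\protocol{The profile $\cJ$, and rows $\cI$ such that $G=A_{\cI,\cJ}$ is invertible.\newline
The message of Protocol~\ref{p:solve} for $G$.\newline
The message of Theorem~\ref{th:tri} for $T$, with $w=n'$ and $q=\lceil\sqrt K\,\rceil$.}
{Computes all products by $T$ through Protocol~\ref{p:solve}.\newline
1. Checks $ATv\checks Av$ for a random $v\in S^{n'}$.\newline
2. Checks that $T$ is upper triangular, by Theorem~\ref{th:tri}.}
\caption{Column rank profile}\label{p:crp}
\end{figure}

\begin{theorem}\label{th:crp}
Let $A\in\F^{m\times n}$ have rank $r$, and let $1\le K\le r$. The column and row rank profiles of $A$ have sound and perfectly complete non-interactive certificates with communication $\SO(r(m+n)/K)$. The Verifier performs $\SO(K^{3/2})$ products by $A$, and his total time is
\[
\SO\big(K^{3/2}\mu(A)+r(m+n)/K+\HH(r,K)\big).
\]
The expected Prover time is $\SO(n\mu(A)+mnr^{\omega-2})$.
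\end{theorem}

\begin{proof}
If the Prover is honest, Protocol~\ref{p:crp} accepts, by Lemma~\ref{lem:crp}. If $\cJ$ is not the column rank profile, then $G$ is singular, or $AT\ne A$, or $T$ is not upper triangular. Each case is submitted to a sound test.

Protocol~\ref{p:solve} communicates $O(r^2/K)$ elements, and Theorem~\ref{th:tri} at most $2n'^2/(\lambda q^2)=O(rn/K)$. There are $\SO(\sqrt K)$ products by $T$, each of which takes $O(K)$ products by $A$. As their vectors are chosen in advance, the systems can be solved in batches of $\lceil\sqrt K\,\rceil$, which gives the term $\HH(r,K)$. The Prover forms $A$ and obtains $\cI$, $\cJ$ and $T$ by elimination.

For the row rank profile, the transpose of Lemma~\ref{lem:crp} requires that $T'=A_{*,\cJ}G^{-1}E_{\cI}^T$ be lower triangular and that $T'A=A$. Here the columns of $T'$ are spaced by $\lambda$, and the dyadic blocks lie above the diagonal and have size $\beta\times(\beta/\lambda)$. The proofs of Theorems~\ref{th:zero} and~\ref{th:tri} apply to these blocks with the same bounds.
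\end{proof}

\begin{corollary}\label{cor:crp}
For sparse matrices with at most $n$ rows and columns, there are sound and perfectly complete non-interactive certificates with communication and Verifier time
\begin{enumerate}
\item $\SO(n^{3/2})$ for the rank;
\item $n^{1.61+o(1)}$ for the row and column rank profiles;
\item $n^{1.61+o(1)}$ for the statement that $A$ has full column rank and that $B=AT$ for some lower triangular $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the rank, omit Step~2 and its message. The time is $\SO(K\mu(A)+r^2/K)$, and we take $K=\sqrt r$. For the profiles, take $K=r^{0.39}$ and use~\eqref{eq:H}. The third statement says that the columns of $A$ form the column rank profile of $[\,a_k\ b_k\ \cdots\ a_1\ b_1\,]$, where $a_1,\dots,a_k$ and $b_1,\dots,b_k$ are the columns of $A$ and $B$.
\end{proof}

If $\alpha=1/3$ is admissible in~\eqref{eq:H}, then $K=r^{2/5}$ replaces $1.61$ by $8/5$. The recent preprints~\cite{abz26,uz26} give $\alpha=1/2$, the latter in characteristic zero. We do not use them elsewhere.

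\subsection{LDUP decomposition}\label{sec:ldup}

Let $A$ be $n\times n$. The Prover announces a permutation matrix $P$ and an invertible diagonal matrix $D$. She claims that $A=LDUP$, with $L$ unit lower triangular and $U$ unit upper triangular. We put
\[
\At=AP^T,\qquad N^{(k)}=\mathrm{Diag}(\At_k,\mathrm{Id}_{n-k}),\qquad s=n/K .
\]
A product by $N^{(k)}$ takes one product by $A$. Cut $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_K$ of length $s$, and let $D^{(j)}=D_{I_j,I_j}$. Only the diagonal blocks of $L$ and $U$ are transmitted.

\begin{figure}[htbp]
\protocol{$P$ and $D$.\newline
$L^{(j)}=L_{I_j,I_j}$ and $U^{(j)}=U_{I_j,I_j}$, $1\le j\le K$.\newline
The message of Protocol~\ref{p:solve} for\newline $M=N^{(s)}N^{(2s)}\cdots N^{(Ks)}$.\newline
The message of Protocol~\ref{p:zero} for $T-\mathrm{Id}$, with $h=K$ and $q=1$.}
{Checks the shapes of $P$, $D$, $L^{(j)}$ and $U^{(j)}$.\newline
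Defines $T$ by Lemma~\ref{lem:product}, with $N_j=N^{(js)}$,\newline $C_j=E_{I_j}^T$ and $B_j=E_{I_j}L^{(j)}D^{(j)}U^{(j)}$.\newline
Checks that the diagonal $s\times s$ blocks of $T-\mathrm{Id}$ are zero, by Protocols~\ref{p:solve} and~\ref{p:zero}.}
\caption{The factors $P$ and $D$ of an LDUP decomposition}\label{p:ldup}
\end{figure}

\begin{theorem}\label{th:ldup}
Let $1\le K\le n$. Protocol~\ref{p:ldup} is a sound and perfectly complete certificate that $A=LDUP$ for unit triangular matrices $L$ and $U$ whose diagonal blocks are the $L^{(j)}$ and $U^{(j)}$. Its communication is $\SO(n^2/K)$. The Verifier performs $\SO(K^2)$ products by $A$, in total time $\SO(K^2\mu(A)+n^2/K)$. The expected Prover time is $\SO(Kn\mu(A)+n^\omega)$.
\end{theorem}

\begin{proof}
The matrix $M$ is invertible if and only if all the $\At_{js}$ are. In that case, let $F_j$ be the Schur complement of $\At_{(j-1)s}$ in $\At_{js}$. The trailing $s\times s$ block of $\At_{js}^{-1}$ is $F_j^{-1}$. By Lemma~\ref{lem:product},
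\[
T_{jj}=F_j^{-1}L^{(j)}D^{(j)}U^{(j)} .
\]
If the Prover is honest, then $\At=LDU$, so $M$ is invertible and $F_j=L^{(j)}D^{(j)}U^{(j)}$. All tests pass.

Conversely, suppose that $M$ is invertible and that $T_{jj}=\mathrm{Id}$ for all $j$. Then each $F_j=L^{(j)}D^{(j)}U^{(j)}$ has generic rank profile. The leading minor of $\At$ of order $(j-1)s+i$ is $\det\At_{(j-1)s}$ times the leading minor of $F_j$ of order $i$. So $\At$ has generic rank profile, and has an LDU decomposition. The diagonal blocks of its factors form the unique LDU decomposition of $F_j$, hence are those received. A false claim thus makes one of the two tested statements false.

The triangular blocks and the two messages all have size $O(Ks^2)=O(n^2/K)$. The Verifier solves $O(1)$ systems. Each takes $O(K)$ products by $M$, hence $O(K^2)$ by $A$. Applying all the $B_j$ costs $O(Ks^2)$. The Prover needs $O(n)$ products by $M$ and by its factors, and dense linear algebra.
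\end{proof}

With $P=\mathrm{Id}$ and $K=n^{1/3}$, this certifies all $n$ leading principal minors of a sparse invertible matrix with generic rank profile, in time $\SO(n^{5/3})$.

\subsection{Rank profile matrix certificate}\label{sec:rpm}

We start with an invertible $A$ and keep the above notation. Let $P$ have its ones in the positions $(k,\pi(k))$. Call a square matrix $V$, indexed by a subset of $\{1,\dots,n\}$, \emph{compatible} if $V_{k,l}=0$ whenever $\pi(l)<\pi(k)$. This means that $V$ is upper triangular once its indices are sorted by increasing $\pi$. Products, inverses and principal submatrices of compatible matrices are therefore compatible. The next lemma is essentially~\cite[Lemma~2]{dlp17} for an invertible matrix.

\begin{lemma}\label{lem:reveal}
$\RPM{A}=P$ if and only if $A$ has a decomposition $LDUP$ with $U$ compatible.
\end{lemma}

\begin{proof}
If $U$ is compatible, $P^TUP$ is upper triangular. In $A=(LD)\,P\,(P^TUP)$, the two outer factors preserve the ranks of all leading submatrices.

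Conversely, let $\RPM{A}=P$. The first $k$ rows of $A$ have column rank profile $\{\pi(1),\dots,\pi(k)\}$. So every $\At_k$ is invertible, and $\At=LDU$. Row $k$ of $UP=(LD)^{-1}A$ is a combination of these $k$ rows, and vanishes in the columns $\pi(1),\dots,\pi(k-1)$. In these $k$ rows, every column of index less than $\pi(k)$ is a combination of the columns $\pi(1),\dots,\pi(k-1)$. Hence row $k$ of $UP$ vanishes to the left of $\pi(k)$, that is, $U$ is compatible.
\end{proof}

The Verifier sees the diagonal $s\times s$ blocks of $U$, and we reach its other entries by halving. A \emph{dyadic interval} is a set $\{(j-1)w+1,\dots,jw\}$ with $w$ a power of two. For such an interval $I$, with halves $I'$ and $I''$ and with $k=\max I'$, define the matrix indexed by $I$
\[
W_I=\begin{bmatrix}0&\big((N^{(k)})^{-1}\At\big)_{I',I''}\\0&0\end{bmatrix}.
\]

\begin{lemma}\label{lem:tree}
Let $\At=LDU$. Then $U$ is compatible if and only if its diagonal $s\times s$ blocks are compatible and $W_I$ is compatible for every dyadic interval $I$ of length larger than $s$.
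\end{lemma}

\begin{proof}
The first $k$ rows of $(N^{(k)})^{-1}\At$ are $\At_k^{-1}\At_{1..k,*}=U_k^{-1}U_{1..k,*}$. The rows $I'$ of $U_k^{-1}$ vanish outside the columns $I'$, where they equal $(U_{I',I'})^{-1}$. So the nonzero block of $W_I$ is $(U_{I',I'})^{-1}U_{I',I''}$, and
\[
U_{I,I}=\mathrm{Diag}(U_{I',I'},U_{I'',I''})\,(\mathrm{Id}+W_I).
\]
Thus $U_{I,I}$ is compatible if and only if $U_{I',I'}$, $U_{I'',I''}$ and $W_I$ are. We conclude by induction on the length of $I$.
\end{proof}

Let $g<K$ be a power of two. There are $g$ dyadic intervals of length $n/g$. Let $k_1<\dots<k_g$ be the ends of their first halves, and let
\[
M^{[g]}=N^{(k_1)}\cdots N^{(k_g)} .
\]
For the $j$-th interval $I$, sorted by increasing $\pi$, let $C_j$ be $E_I^T$ with the rows of $I''$ set to zero. Let $B_j$ be $\At E_I$ with the columns of $I'$ set to zero. Lemma~\ref{lem:product} then defines a matrix $T^{[g]}$ whose diagonal blocks are the sorted matrices $W_I$.

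Products by $T^{[g]}$ get more expensive as $g$ grows. But its diagonal blocks get smaller, so that Theorem~\ref{th:tri} needs fewer products for the same communication. The choice
\[
q_g=\min\big(K/g,\ \lceil\sqrt K\,\rceil\big)
\]
keeps every level within the budget of Protocol~\ref{p:ldup}.

\begin{figure}[htbp]
\protocol{The message of Protocol~\ref{p:ldup}, for $P=\RPM{A}$.\newline
For each power of two $g<K$:\newline
-- the message of Protocol~\ref{p:solve} for $M^{[g]}$;\newline
-- the message of Theorem~\ref{th:tri} for $T^{[g]}$, with $w=n/g$, $\lambda=1$ and $q=q_g$.}
{1. Runs Protocol~\ref{p:ldup}.\newline
2. Checks that every $U^{(j)}$ is compatible.\newline
3. For each $g$, checks that the diagonal blocks of $T^{[g]}$ are upper triangular, by Protocol~\ref{p:solve} and Theorem~\ref{th:tri}.\newline
Returns $P$.}
\caption{Rank profile matrix of an invertible matrix}\label{p:rpm}
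\end{figure}

\begin{theorem}\label{th:rpm}
Let $1\le K\le n$. Protocol~\ref{p:rpm} is sound and perfectly complete, with communication $\SO(n^2/K)$. The Verifier performs $\SO(K^2)$ products by $A$, in total time $\SO(K^2\mu(A)+\HH(n,K))$. The expected Prover time is $\SO(Kn\mu(A)+n^\omega)$.
\end{theorem}

\begin{proof}
If the Prover is honest, then $\At$ has generic rank profile and $U$ is compatible, by Lemma~\ref{lem:reveal}. All the $M^{[g]}$ are invertible, and all tests pass by Lemma~\ref{lem:tree}.

Suppose that $P\neq\RPM{A}$. If the statement of Theorem~\ref{th:ldup} is false, Step~1 rejects with probability at least $1/2$. Otherwise $\At=LDU$, the $U^{(j)}$ are the diagonal blocks of $U$, and $U$ is not compatible. By Lemma~\ref{lem:tree}, either Step~2 fails or some $W_I$ is not compatible. In the second case, Step~3 with $g=n/|I|$ rejects with probability at least $1/2$.

For the complexity, Step~1 is covered by Theorem~\ref{th:ldup} and Step~2 is linear in the message. There are $\log_2K$ values of $g$ in Step~3. For each one, Protocol~\ref{p:solve} communicates $O(n^2/K)$ elements, and Theorem~\ref{th:tri} at most
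\[
\frac{2n^2}{q_g\max(g,q_g)}\le\frac{2n^2}{K},
\]
because $q_gg=K$ or $q_g^2\ge K$. A product by $T^{[g]}$ takes $O(K)$ products by $M^{[g]}$, hence $O(gK)$ by $A$. The level thus uses $O(q_g\,gK\log n)=O(K^2\log n)$ products by $A$. Its $O(\sqrt K\log n)$ systems are solved in batches of $\lceil\sqrt K\,\rceil$, which adds $\SO(\HH(n,K))$ operations. This term also covers the reading of the message.

The Prover gets $\RPM{A}$ and the decomposition in $O(n^\omega)$ operations~\cite{dps17}. At level $g$, she forms $T^{[g]}$ and both messages in expected time $\SO(gn\mu(A)+n^\omega)$.
\end{proof}

As in~\cite[\S4.3]{dlp17}, an arbitrary matrix reduces to its two rank profiles and to one invertible submatrix.

\begin{theorem}\label{th:main}
Let $A$ be an $m\times n$ matrix of rank $r$ over any field, and let $1\le K\le r$. The rank profile matrix of $A$ has a sound and perfectly complete non-interactive certificate with communication $\SO(r(m+n)/K)$. The Verifier performs $\SO(K^2)$ products by $A$, and his total time is
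\[
\SO\big(K^2\mu(A)+r(m+n)/K+\HH(r,K)\big).
\]
The expected Prover time is $\SO((n+Kr)\mu(A)+mnr^{\omega-2})$. For a suitable $K$, the Verifier time is
\[
\Big(\mu(A)+\big(r(m+n)\big)^{2/3}\mu(A)^{1/3}\Big)(m+n)^{o(1)} .
\]
In particular, for a sparse $n\times n$ matrix, the communication is $\SO(n^{5/3})$ and the Verifier time is $n^{5/3+o(1)}$.
\end{theorem}

\begin{proof}
Certify the row rank profile $\cI$ and the column rank profile $\cJ$ by Theorem~\ref{th:crp}, and the rank profile matrix of the invertible matrix $A_{\cI,\cJ}$ by Theorem~\ref{th:rpm}. A row that depends on earlier rows contributes to the rank of no leading submatrix, and the same holds for columns. So $\RPM{A}$ equals $\RPM{A_{\cI,\cJ}}$ on $\cI\times\cJ$, and is zero elsewhere. If the announced matrix is wrong, one of the three certified statements is false. The costs add up.

For the last claims, take $K=\max(1,\lfloor(r(m+n)/\mu(A))^{1/3}\rfloor)$. Since $\mu(A)\ge m+n$, we have $K\le r^{1/3}$, and~\eqref{eq:H} applies.
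\end{proof}

Fast matrix multiplication is not needed to be subquadratic. With the classical product, $\HH(r,K)=O(r^2/\sqrt K)$, and $K=r^{2/5}$ gives Verifier time $\SO(n^{9/5})$ for a sparse $n\times n$ matrix.

\subsection{Persistence barcode certificate}

Consider a simplicial complex built by adding $n$ simplices one at a time, and given by its $n\times n$ boundary matrix $\partial$ in sparse form. Its barcode over $\F$ is determined by its persistence pairs.

\begin{corollary}
Over any field, the barcode of a filtration with $n$ simplices has a sound and perfectly complete non-interactive certificate with communication $\SO(n^{5/3})$ and Verifier time $n^{5/3+o(1)}$.
\end{corollary}

\begin{proof}
Let $r_{i,j}$ be the rank of $\partial_{i..n,\,1..j}$. By the Pairing Uniqueness Lemma~\cite{cem06}, $(i,j)$ is a persistence pair if and only if $r_{i,j}-r_{i+1,j}-r_{i,j-1}+r_{i+1,j-1}=1$. Let $A$ be $\partial$ with its rows in reverse order. The condition says that $\RPM{A}$ has a one in position $(n+1-i,j)$. A simplex with $v$ vertices has $2^v-1\le n$ nonempty faces, so each column of $A$ has at most $\log_2(n+1)$ nonzero entries. Thus $A$ is sparse, and Theorem~\ref{th:main} applies.
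\end{proof}

\end{document}
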